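# An Elementary Convergence Proof for Long-Run Average Reward Maximization in a Reflected Regime-Switching Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng and Li (2025) studied an insurer who controls reinsurance, investment and dividends in a regime-switching market. Their main theorem states that the optimal long-run average rewards of a Markov chain approximation converge to that of the diffusion model. We give a short proof in the setting of that theorem: the surplus is reflected at the ends of a fixed bounded interval, the finite regime chain is irreducible, and the retention ratio is bounded away from zero. We bound the differences of a solution of the discrete dynamic programming equation, and then integrate twice to obtain test functions for Itô's formula. No weak convergence, relaxed controls or existence theory for the HJB system is needed. The proof also shows that the error is $O(h)$ for mesh size $h$, and constructs a Lipschitz feedback strategy that is optimal to within $O(h)$.

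**Keywords:** long-run average reward; regime switching; Markov chain approximation; error bound.

## 1. Introduction

Dividend optimization began with De Finetti (1957), and much of its theory concerns discounted payments; see Asmussen and Taksar (1997) for the diffusion case. Tapiero, Zuckerman and Kahane (1983) considered instead the long-run average return of a regulated insurer. With several market regimes, explicit solutions are rarely available. Jin, Yang and Yin (2018) therefore applied the Markov chain approximation method of Kushner and Dupuis (2001). Zeng and Li (2025) extended their approach to joint reinsurance, investment and dividend control under a minimum cash requirement.

The main theorem of Zeng and Li (2025, Theorem 6.8) is the convergence of the optimal values. Its proof rescales time, introduces relaxed controls, establishes tightness and identifies the limit process. It also uses invariant measures and a continuous $\varepsilon$-optimal feedback, whose existence is referred to a modification of Kushner (1978).

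Another line of work relies on the regularity of the limiting Hamilton–Jacobi–Bellman (HJB) or Poisson equation. Closest to the present study is Abeille, Bouchard and Croissant (2022). Using Hölder estimates for second derivatives, they obtain an error bound for an ergodic finite difference scheme, and they build a nearly optimal feedback from a smoothed numerical solution. Their model has no regimes and its volatility is uncontrolled. Anulova, Mai and Veretennikov (2018) solve the one-dimensional ergodic HJB equation with controlled volatility and a single regime. For switching diffusions with uncontrolled volatility, Pradhan and Rathia (2026) prove near-optimality of Lipschitz feedbacks by elliptic regularity. Their chain approximation concerns a finite horizon.

This paper proves the theorem of Zeng and Li from two elementary lemmas. The first bounds a solution of the grid equation and its differences, uniformly in $h$. The second converts that solution into two $C^2$ test functions, one for each inequality between the optimal values. From stochastic analysis we use only Itô's formula and the well-posedness of reflected equations with Lipschitz coefficients. We keep the bounded reflecting state space of the source, its irreducible regime chain, and its implicit assumption of a positive minimal retention ratio.

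Several ingredients have precedents. Bounding an average reward by the residual of a dynamic programming equation is classical (Odoni, 1969). Combining a small discount with a Harnack inequality is standard for switching diffusions (Ghosh, Arapostathis and Marcus, 1997); the grid inequality needed here is proved directly. Interpolating the solution of the chain's equation in order to compare generators is the prelimit approach of Braverman (2021). Solving the one-dimensional HJB equation for its second derivative is a familiar device, used for instance by Anulova et al. (2018). Our contribution is to combine these ideas so that one construction gives both inequalities, including the nearly optimal feedback.

Section 2 states the model and Section 3 the approximating chain. Section 4 proves the grid estimate, and Section 5 proves convergence. Section 6 recovers the invariant measure under Lipschitz feedbacks as a consequence. Section 7 shows by an example why the reflecting boundary must be part of the statement.

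## 2. Formulation

On a filtered probability space, let $W_1,W_2$ be Brownian motions and let $\alpha$ be a Markov chain on $\mathcal M=\{0,\dots,m_0-1\}$ with irreducible generator $Q=(q_{ij})$. These three processes are independent, and their defining properties hold relative to the filtration. A control $u=(a,s,l)$ consists of the retention ratio, the risky investment ratio and the dividend rate. It takes values in the nonempty set
$$
\mathcal U=\{(a,s,l):\ M_a\le a\le1,\ 0\le s\le M_s,\ M_l\le l\le 1,\ s+l\le1\}.
$$
After collecting terms, the reward rate, drift and variance of Zeng and Li are
$$
\begin{aligned}
f(x,i,u)&=[\rho-\beta(1-a)]\mu_C(i)+[sr_1(i)+(1-s-l)r_2](x-K)^+,\\
b(x,i,u)&=f(x,i,u)-l(x-K)^+,\\
\sigma^2(x,i,u)&=a^2\sigma_C^2(i)+[s\sigma_S(i)(x-K)^+]^2 .
\end{aligned}
$$
Here $K>0$ is the regulatory threshold, $\rho$ and $\beta$ are safety loadings, $\mu_C$ and $\sigma_C>0$ describe the claims, and $r_1,r_2,\sigma_S$ describe the assets. For $x\le K$ the coefficients do not depend on $(s,l)$, so the ban on investment and dividends below $K$ is built in.

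We assume $M_a>0$. This is implicit in the source, whose proof divides by $\sigma$ and whose example has $M_a=0.4$. As in Sections 2 and 4 of the source, the state space is $G=[-B,B]$ with reflecting endpoints. Thus
$$
dX=b(X,\alpha,u)\,dt+a\sigma_C(\alpha)\,dW_1+s\sigma_S(\alpha)(X-K)^+dW_2+dz-dg, \tag{1}
$$
where $X(t)\in G$, and $z,g$ are continuous nondecreasing processes that increase only when $X=-B$ and $X=B$, respectively. Write $Y=(X,\alpha)$.

An *admissible strategy* is a progressively measurable $\mathcal U$-valued process for which (1) has a solution. A *Lipschitz feedback* is a map $u:G\times\mathcal M\to\mathcal U$ that is Lipschitz in $x$. A reflected stochastic differential equation on an interval with Lipschitz coefficients has a unique strong solution, which depends continuously in probability on its starting point (Tanaka, 1979). Applying this between the jumps of $\alpha$ shows that every Lipschitz feedback is admissible and makes $Y$ a Feller process.

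The objective and the optimal value are
$$
J(x,i,u)=\liminf_{T\to\infty}\frac1T\,\mathbb E_{x,i}\int_0^Tf(Y(t),u(t))\,dt,
\qquad
\bar\gamma(x,i)=\sup_{u\in\mathcal A}J(x,i,u).
$$
Here $\mathcal A$ is any class of admissible strategies that contains the Lipschitz feedbacks. It may be the class of all admissible strategies, or the class of admissible Borel feedbacks used in the source.

The two lemmas below use only the irreducibility of $Q$ and the following property of the model.

**(H)** The set $\mathcal U$ is nonempty, compact and convex. The functions $b,\sigma^2,f$ are continuous on $G\times\mathcal M\times\mathcal U$ and Lipschitz in $x$, uniformly in $(i,u)$. Moreover, $\sigma^2\ge2\delta$ for some $\delta>0$.

Primes denote derivatives in $x$, and $\|\cdot\|$ is the supremum norm. Put
$$
Q\Phi(x,i)=\sum_{j\ne i}q_{ij}[\Phi(x,j)-\Phi(x,i)],
\qquad
\mathcal L^u\Phi=\tfrac12\sigma^2\Phi''+b\Phi'+Q\Phi .
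$$
If $\Phi(\cdot,i)\in C^2(G)$ and $\Phi'(\pm B,i)=0$ for every $i$, the reflection terms in Itô's formula vanish. Hence, under every admissible strategy,
$$
\left|\frac1T\,\mathbb E_{x,i}\int_0^T\mathcal L^{u(t)}\Phi(Y(t))\,dt\right|
=\frac{|\mathbb E_{x,i}\Phi(Y(T))-\Phi(x,i)|}{T}\le\frac{2\|\Phi\|}{T}. \tag{2}
$$

## 3. Numerical approximation

### 3.1. Approximating Markov chain

Let $0<h\le1$ and, as in the source, let $B$ be an integer multiple of $h$. Set $S_h=h\mathbb Z\cap G$. Throughout, $C$ and the constants in $O(\cdot)$ depend only on the model. They do not depend on $h$, the state or the control.

Write $b^\pm=\max(\pm b,0)$ and $D=\sigma^2+h|b|-h^2q_{ii}$. A *regular step* from $(x,i)\in S_h\times\mathcal M$ under the control $u$ takes time $\Delta t=h^2/D$ and has transition probabilities
$$
p^h\big((x,i),(x\pm h,i)\mid u\big)=\frac{\sigma^2/2+hb^\pm}{D},
\qquad
p^h\big((x,i),(x,j)\mid u\big)=\frac{h^2q_{ij}}{D}\quad(j\ne i). \tag{3}
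$$
A *reflection step* moves the chain from $(\pm(B+h),i)$ to $(\pm B,i)$ and has $\Delta t=0$. This is the chain of Zeng and Li. Their formula has a misprinted extra square on $\sigma^2$, which we remove so that the probabilities sum to one.

Let $Y_n$, $u_n$ and $\Delta t_n$ be the state, the control and the duration of step $n$. The optimal value of the chain is
$$
\bar\gamma^h(x,i)=\sup_{(u_n)}\ \liminf_{N\to\infty}
\frac{\mathbb E_{x,i}\sum_{n<N}f(Y_n,u_n)\Delta t_n}{\mathbb E_{x,i}\sum_{n<N}\Delta t_n}.
$$
The supremum may be taken over all nonanticipating $\mathcal U$-valued strategies, or only over stationary feedbacks. The proof covers both choices.

### 3.2. Discretization

Extend every function $v$ on $S_h\times\mathcal M$ by
$$
v(\pm(B+h),i)=v(\pm B,i). \tag{4}
$$
Suppressing $i$, define on $S_h$
$$
\nabla^+v(x)=\frac{v(x+h)-v(x)}h,\qquad
\nabla^-v(x)=\frac{v(x)-v(x-h)}h,\qquad
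\nabla^2v=\frac{\nabla^+v-\nabla^-v}h,
$$
and
$$
A^u_hv=\tfrac12\sigma^2\nabla^2v+b^+\nabla^+v-b^-\nabla^-v,
\qquad
\mathcal L_h^uv=A_h^uv+Qv .
$$
Equivalently,
$$
A_h^uv(x)=\sum_{\pm}\Big(\frac{\sigma^2}{2h^2}+\frac{b^\pm}{h}\Big)\,[v(x\pm h)-v(x)]. \tag{5}
$$
By (3), at a regular step,
$$
\mathbb E\big[v(Y_{n+1})-v(Y_n)\mid Y_k,u_k,\ k\le n\big]=\mathcal L_h^{u_n}v(Y_n)\,\Delta t_n . \tag{6}
$$
By (4), a reflection step leaves $v(Y_n)$ unchanged.

## 4. Dynamic programming equation

It suffices to solve the average reward equation up to an error $O(h)$. We therefore discount at rate $h$, which makes existence immediate.

**Lemma 4.1.** *Assume (H) and let $Q$ be irreducible. For each $h$ there are a number $\eta_h$ and a function $v$ on $S_h\times\mathcal M$ such that*
$$
\max_{u\in\mathcal U}\{\mathcal L_h^uv+f(\cdot,u)\}=\eta_h+hv, \tag{7}
$$
$$
|\eta_h|+\|v\|+\|\nabla^\pm v\|+\|\nabla^2v\|\le C. \tag{8}
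$$

*Proof.* Let $\Lambda=\|D\|/h^2$. Each $P^u=I+\mathcal L_h^u/\Lambda$ is a stochastic matrix on $S_h\times\mathcal M$. Hence $V\mapsto\max_u(\Lambda P^uV+f)/(\Lambda+h)$ is a contraction in the supremum norm. Its fixed point satisfies $(\Lambda+h)\|V\|\le\Lambda\|V\|+\|f\|$, and so
$$
hV=\max_u\{\mathcal L_h^uV+f\},\qquad h\|V\|\le\|f\|.
$$
Put
$$
w=1+\max V-V,\qquad v=-w,\qquad \eta_h=h(1+\max V).
$$
Then (7) holds, $|\eta_h|\le1+\|f\|$, and $\min w=1$.

Choose a maximizer $u^*(x,i)$ in (7) at each grid state, and evaluate all coefficients at $u^*$. Since $\mathcal L_h^{u^*}w=f-hV\le2\|f\|$ and $w\ge1$,
$$
A_h^{u^*}w(x,i)+\sum_{j\ne i}q_{ij}w(x,j)\le c\,w(x,i),
\qquad c=2\|f\|+\max_i|q_{ii}|. \tag{9}
$$

*Comparison of neighbouring points.* Fix $\kappa>0$, independent of $h$, with $\delta\kappa^2-\|b\|\kappa>c(1+\kappa)$. Let $\theta=1+\kappa h$. We claim that
$$
w(x\pm h,i)\le\theta\,w(x,i)\qquad\text{on }S_h\times\mathcal M. \tag{10}
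$$
Fix $i$. If the claim fails for the plus sign, let $x$ be the leftmost point of $S_h$ with $w(x+h)>\theta w(x)$. Then $w(x-h)\ge w(x)/\theta$, by minimality if $x>-B$ and by (4) if $x=-B$. Formula (5) gives
$$
\frac{A_h^{u^*}w(x)}{w(x)}
\ge\Big(\frac{\sigma^2}{2h^2}+\frac{b^+}h\Big)\kappa h-\Big(\frac{\sigma^2}{2h^2}+\frac{b^-}h\Big)\frac{\kappa h}\theta
\ge\frac{\delta\kappa^2-\|b\|\kappa}{\theta}>c .
$$
This contradicts (9). Interchanging left and right proves the claim for the minus sign.

*Comparison of regimes.* Let $\underline w_i=\min_xw(x,i)$. At a point attaining this minimum, $A_h^{u^*}w\ge0$ by (5). Thus (9) gives
$$
q_{ij}\,\underline w_j\le c\,\underline w_i\qquad(j\ne i).
$$
Some $\underline w_i$ equals $1$, and every regime can be reached from that one in at most $m_0-1$ transitions of positive rate. Therefore $\underline w_j\le C$ for all $j$.

Now (10) yields $w(x,j)\le\theta^{2B/h}\underline w_j\le e^{2B\kappa}C$, and then $\|\nabla^\pm w\|\le\kappa\|w\|$. Finally, at $u=u^*$ every term of (7) other than $\frac12\sigma^2\nabla^2v$ has been bounded. Since $\sigma^2\ge2\delta$, this bounds $\nabla^2v$. ∎

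## 5. Convergence of numerical approximation

We show that both optimal values are within $O(h)$ of $\eta_h$.

### 5.1. Interpolation

**Lemma 5.1.** *Under the assumptions of Lemma 4.1, for each $h$ there are a Lipschitz feedback $\hat u$ and functions $\Phi_0,\Phi_1$ on $G\times\mathcal M$, of class $C^2$ in $x$, with $\|\Phi_k\|\le C$ and $\Phi_k'(\pm B,i)=0$, such that*
$$
\mathcal L^u\Phi_0+f(\cdot,u)\le\eta_h+Ch\qquad\text{for all }u\in\mathcal U, \tag{11}
$$
$$
\big|\mathcal L^{\hat u}\Phi_1+f(\cdot,\hat u)-\eta_h\big|\le Ch. \tag{12}
$$

*Proof.* In each regime, extend $v$ to $G$ by linear interpolation, and let $p$ be the linear interpolant of the grid function $\nabla^-v$. On a cell $(y,y+h)$ we have $v'=\nabla^+v(y)$ and $p'=\nabla^2v(y)$. By (8), $v$ and $p$ are bounded and Lipschitz uniformly in $h$, and $p=\nabla^\pm v(y)+O(h)$ on the cell. Since $\nabla^-v(-B)=\nabla^+v(B)=0$, we obtain
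$$
v'=p+O(h)\ \text{ off the grid},\qquad p(-B)=0,\qquad p(B)=-h\nabla^2v(B)=O(h). \tag{13}
$$

Define on $G\times\mathcal M\times\mathcal U$ the function
$$
F(x,i,u)=\frac{2}{\sigma^2(x,i,u)}\big[\eta_h-f(x,i,u)-b(x,i,u)p(x,i)-Qv(x,i)\big].
$$
It is continuous and bounded uniformly in $h$. For $x\in(y,y+h)$, the estimates above and the Lipschitz conditions in (H) give
$$
\mathcal L_h^uv(y,i)+f(y,i,u)-\eta_h=\tfrac12\sigma^2(x,i,u)\,[p'(x,i)-F(x,i,u)]+O(h).
$$
By (7) and (8), the left side is at most $Ch$ for every $u$, and is $O(h)$ for $u=u^*(y,i)$. Dividing by $\sigma^2/2\ge\delta$ gives
$$
\min_{u\in\mathcal U}F(x,i,u)=p'(x,i)+O(h),
\qquad
F(x,i,u^*(y,i))=p'(x,i)+O(h). \tag{14}
$$

On each cell, let $\hat u(\cdot,i)$ equal $u^*(y,i)$ on $[y,y+h-h^2]$ and pass linearly to $u^*(y+h,i)$ on $[y+h-h^2,y+h]$. As $\mathcal U$ is convex, $\hat u$ is a Lipschitz feedback. Its Lipschitz constant depends on $h$ but enters none of our estimates. Set
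$$
F_0(x,i)=\min_{u\in\mathcal U}F(x,i,u),\qquad F_1(x,i)=F(x,i,\hat u(x,i)).
$$
Both functions are continuous in $x$. The transition intervals have total length $2Bh$, and $F_1-p'$ is $O(1)$ on them. Hence (14) implies
$$
\int_G|F_k(x,i)-p'(x,i)|\,dx=O(h),\qquad k=0,1. \tag{15}
$$

Let $\bar F_k(i)$ be the mean of $F_k(\cdot,i)$ over $G$. By (13) and (15), $\bar F_k(i)=O(h)$. Define $\Phi_k$ by integrating twice:
$$
\Phi_k''=F_k-\bar F_k,\qquad\Phi_k'(-B,i)=0,\qquad\Phi_k(-B,i)=v(-B,i).
$$
Then $\Phi_k$ is $C^2$, and $\Phi_k'(B,i)=0$ because $\Phi_k''$ has mean zero. From (13) and (15) we get, in turn and uniformly on $G\times\mathcal M$,
$$
\Phi_k''=F_k+O(h),\qquad\Phi_k'=p+O(h),\qquad\Phi_k=v+O(h).
$$
In particular $\|\Phi_k\|\le C$. By the definition of $F$,
$$
\mathcal L^u\Phi_k+f(\cdot,u)-\eta_h=\tfrac12\sigma^2(\cdot,u)\,[F_k-F(\cdot,u)]+O(h).
$$
For $k=0$ the bracket is nonpositive, which proves (11). For $k=1$ and $u=\hat u$ it vanishes, which proves (12). ∎

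### 5.2. Convergence of the optimal value

**Theorem 5.2.** *Consider the model of Section 2, reflected on $[-B,B]$, with $Q$ irreducible and $M_a>0$. Its optimal value is a constant $\bar\gamma$, independent of the initial state and of the class $\mathcal A$. For $0<h\le1$ with $B/h\in\mathbb N$,*
$$
|\bar\gamma^h(x,i)-\bar\gamma|\le Ch\qquad\text{for all }(x,i)\in S_h\times\mathcal M .
$$
*In particular, $\bar\gamma^h(x,i)\to\bar\gamma$ as $h\to0$. Moreover, the Lipschitz feedback $\hat u$ of Lemma 5.1 satisfies $J(x,i,\hat u)\ge\bar\gamma-Ch$ on $G\times\mathcal M$.*

*Proof.* Consider first the chain. By (6)–(8), under any strategy,
$$
\mathbb E\big[f(Y_n,u_n)\Delta t_n+v(Y_{n+1})-v(Y_n)\big]\le(\eta_h+Ch)\,\mathbb E\Delta t_n .
$$
Reflection steps contribute zero to both sides. Under the feedback $u^*$, the reverse inequality holds with $\eta_h-Ch$ in place of $\eta_h+Ch$. Sum over $n<N$. The increments of $v$ telescope to a bounded quantity. The elapsed time tends to infinity, since at least every second step is regular and lasts at least $1/\Lambda$. Therefore
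$$
|\bar\gamma^h(x,i)-\eta_h|\le Ch. \tag{16}
$$

For the diffusion, (2) and (11) give $J(x,i,u)\le\eta_h+Ch$ for every admissible strategy. Likewise, (2) and (12) give $J(x,i,\hat u)\ge\eta_h-Ch$. Since $\hat u\in\mathcal A$,
$$
\eta_h-Ch\le J(x,i,\hat u)\le\bar\gamma(x,i)\le\eta_h+Ch. \tag{17}
$$
Thus $\bar\gamma(x,i)=\lim_{h\to0}\eta_h$, which depends on neither $(x,i)$ nor $\mathcal A$. The remaining assertions follow from (16) and (17). ∎

## 6. Invariant measure

Zeng and Li write the average reward as a constant $\gamma(u)$ when the controlled process has a unique invariant distribution. The next result shows that every Lipschitz feedback has this property. Theorem 5.2 therefore also holds when the supremum is restricted to such strategies.

**Corollary 6.1.** *Under the assumptions of Theorem 5.2, let $u$ be a Lipschitz feedback. Then $Y$ has a unique invariant distribution $\nu$, and $J(x,i,u)=\int f(\cdot,u(\cdot))\,d\nu$ for all $(x,i)$.*

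*Proof.* Substitute $u(x,i)$ into $b$ and $\sigma^2$, and replace $f$ by any Lipschitz function $\varphi(x,i)$. These data satisfy (H) with a one-point control set. Let $P_t$ be the semigroup of $Y$. By (2) and (12), with $\eta_h$ and $C$ now depending on $u$ and $\varphi$,
$$
\Big\|\frac1T\int_0^TP_t\varphi\,dt-\eta_h\Big\|\le Ch+\frac CT .
$$
Since $h$ can be arbitrarily small, these time averages converge uniformly to a constant $\nu(\varphi)$ as $T\to\infty$. By uniform approximation, the same holds for every continuous $\varphi$.

The functional $\nu$ is linear and positive with $\nu(1)=1$, so it is a probability measure. By the Feller property $P_t\varphi$ is continuous, and it has the same limiting time average as $\varphi$. Hence $\nu$ is invariant. Integrating the uniform limit against any invariant distribution shows that this distribution equals $\nu$. Taking $\varphi=f(\cdot,u(\cdot))$ gives the formula for $J$. ∎

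## 7. Example and further remarks

### 7.1. Example

The source first writes the surplus equation on $\mathbb R$ and then restricts it to $G$. The limit in its theorem has to be the value of the reflected problem. With the value on $\mathbb R$ in its place, the statement can fail for every sufficiently large fixed $B$.

Take identical regimes with $M_a=1$, $M_s=0$, $M_l=r_2=\frac12$, $\rho\mu_C=1$ and $\sigma_C^2=2$. The only free control is $l\in[\frac12,1]$, and
$$
\sigma^2=2,\qquad b=1+\tfrac12(1-3l)(x-K)^+,\qquad f+b=2+(1-2l)(x-K)^+\le2 .
$$
On $\mathbb R$ the drift points inward for large $|x|$, so $xb$ is bounded above. Itô's formula gives $\mathbb EX(T)^2=O(T)$, and hence $\mathbb E\int_0^Tb\,dt=\mathbb EX(T)-x=o(T)$. The optimal value on $\mathbb R$ is therefore $2$, attained by $l\equiv\frac12$.

On $G$, the same control has a stationary density $\zeta$ with $\zeta'=b\zeta$. Its average reward is
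$$
2-\int_Gb\zeta\,dx=2+\zeta(-B)-\zeta(B).
$$
For $B>K$ we have $\zeta(B)/\zeta(-B)=\exp\{2B-(B-K)^2/8\}$, which is less than $1$ for all large $B$. For each such $B$, Theorem 5.2 gives $\lim_{h\to0}\bar\gamma^h>2$.

### 7.2. Further remarks

The proof depends on the surplus being one-dimensional, both in the comparison (10) and in the construction of $\Phi_0$ and $\Phi_1$. The constant $C$ depends on $B$ and $\delta$, and we claim no uniformity as $B\to\infty$ or $M_a\to0$. Theorem 5.2 concerns the exact optimal value of the chain. It neither uses nor asserts weak convergence of the surplus paths, and it does not estimate the training error of the neural network that Zeng and Li use in their computations.

## References

Abeille, M., Bouchard, B., & Croissant, L. (2022). *Diffusive limit approximation of pure jump optimal ergodic control problems*. arXiv:2209.15284.

Anulova, S. V., Mai, H., & Veretennikov, A. Yu. (2018). *Yet again on iteration improvement for averaged expected cost control for 1D ergodic diffusions*. arXiv:1812.10665.

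Asmussen, S., & Taksar, M. (1997). Controlled diffusion models for optimal dividend pay-out. *Insurance: Mathematics and Economics, 20*, 1–15.

Braverman, A. (2021). *The prelimit generator comparison approach of Stein's method*. arXiv:2102.12027.

De Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. *Transactions of the XVth International Congress of Actuaries, 2*, 433–443.

Ghosh, M. K., Arapostathis, A., & Marcus, S. I. (1997). Ergodic control of switching diffusions. *SIAM Journal on Control and Optimization, 35*, 1952–1988.

Jin, Z., Yang, H., & Yin, G. (2018). Approximation of optimal ergodic dividend strategies using controlled Markov chains. *IET Control Theory and Applications, 12*, 2194–2204.

Kushner, H. J. (1978). Optimality conditions for the average cost per unit time problem with a diffusion model. *SIAM Journal on Control and Optimization, 16*, 330–346.

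Kushner, H. J., & Dupuis, P. (2001). *Numerical methods for stochastic control problems in continuous time* (2nd ed.). Springer.

Odoni, A. R. (1969). On finding the maximal gain for Markov decision processes. *Operations Research, 17*, 857–860.

Pradhan, S., & Rathia, D. (2026). *On the approximation of optimal control in regime-switching diffusions*. arXiv:2607.07896.

Tanaka, H. (1979). Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal, 9*, 163–177.

Tapiero, C. S., Zuckerman, D., & Kahane, Y. (1983). Optimal investment-dividend policy of an insurance firm under regulation. *Scandinavian Actuarial Journal, 1983*, 65–76.

Zeng, L., & Li, M. (2025). *Long-run average reward maximization of a regulated regime-switching diffusion model*. arXiv:2512.15167.
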